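# Second order moment identification of binary regression mixtures with non-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods for mixtures of binary regressions use a third order cross moment between the output and the covariates. We ask whether this moment is needed, and find that for many covariate distributions it is not. Take a logit or probit link and $d$ independent covariates, none of them binary, of which $r$ are non-Gaussian. The cross moments up to order two locally identify almost every mixture of $K$ regressions if and only if $d\ge 2K-1$ and $r\ge K-1$. With one population fewer than this threshold allows, identification is global. For binary covariates and $K\ge3$, the local threshold is $d\ge 2K+1$. We deduce a consistent and asymptotically Gaussian least squares estimator that does not require knowing the covariate distribution, and we extend the results to some dependent covariates.

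## 1 Introduction

A single logistic regression is determined by $E[Y]$ and $E[YX]$, for any non-degenerate distribution of the covariates. When the individuals belong to several latent populations, these $d+1$ numbers are too few, and moment methods turn to cross moments of higher order. The order matters, since it fixes how many statistics must be estimated and weighted.

Let $X\in\mathbb R^d$ be the covariates, $Y\in\{0,1\}$ the output and $g$ a known link function. We consider the model

$$P_\theta(Y=1\mid X=x)=H_\theta(x):=\sum_{k=1}^K\omega_k\,g(\langle\beta_k,x\rangle+b_k),\tag{1}$$

where $\theta=(\omega,\beta,b)$ and the weights $\omega_k\ge0$ sum to one.

For Gaussian covariates, second order moments are used to estimate the span of the $\beta_k$, see [7, 13]. Sedghi, Janzamin and Anandkumar [12] recover the individual directions from a third order moment. They handle a known non-Gaussian density by replacing polynomials with its score functions, and again go to order three. Auder, Gassiat and Loum [3] recover the weights, norms and intercepts from the moments up to order three, for the probit link and, near the origin, for more general links. Tensors of order at least three are also used for neural networks with biases [4]. The identifiability results of [9], like those of [3] with categorical covariates, use the whole regression function.

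The obstacle at order two is that a matrix $\sum_k c_k\,\beta_k\otimes\beta_k$ has a continuum of decompositions. Score functions preserve this low rank form, and hence the obstacle. The ordinary moment $E[Y\,X\otimes X]$ need not have this form when $X$ is not Gaussian. We therefore ask: *for which covariate distributions do the ordinary cross moments up to order two identify the mixture?*

Our main result answers this question for a large class of independent covariates, in the generic sense of [2]. If $r$ of the $d$ covariates are non-Gaussian and none is binary, the largest number of populations that can be locally identified is exactly

$$\min\{\lfloor (d+1)/2\rfloor,\ r+1\}.$$

Any smaller number is globally identified, and binary covariates cost at most one more population. See Theorems 1 and 2 in Section 2. In particular, among i.i.d. covariates in this class with $K\ge2$ and $d\ge 2K+3$, order two fails only for the Gaussian distribution.

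Our second contribution, in Section 3, is a least squares estimator based on $O(d^2)$ moments, which needs no model for the covariates. Section 4 treats dependent covariates, including almost every joint distribution of binary covariates.

Non-Gaussianity is a classical source of identification in errors-in-variables models [11] and independent component analysis [6]. Our proofs borrow two ideas from the theory of secant varieties: an induction on dimension and number of points, in the spirit of the Horace method [1], and the contact locus criterion of Chiantini and Ottaviani [5]. Losing one component between local and global identifiability parallels a theorem of Massarenti and Mella [10]. Since our moment maps are in general not algebraic, we prove what we need directly. Section 5 contains all the proofs.

## 2 Moment identifiability

Let $\Theta_K$ be the set of parameters of model (1), zero weights included. Its dimension is $q=K(d+2)-1$, and "almost every" refers to Lebesgue measure on it. For a given distribution of $X$, define

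$$M(\theta)=\big(E_\theta[Y],\ E_\theta[YX],\ E_\theta[Y\,X\otimes X]\big).$$

Put $f=g'$ and $\psi=f'/f$. We make the following assumptions.

- **(H1)** The covariates $X_1,\dots,X_d$ are independent and non-constant. Each is either bounded or an affine function of a Gaussian or gamma variable.
- **(H2)** The link $g$ is a distribution function with $f>0$, and it has a bounded holomorphic extension to a strip around $\mathbb R$.
- **(H3)** There are a strictly convex sequence $(h_j)_{j\ge0}$ and a function $\delta$ tending to $0$ at $-\infty$, such that $\psi$ and $\delta$ do not vanish near $-\infty$ and, for every $j$,
$$f^{(j)}=f\,\psi^j\,\big(1+h_j\delta+o(\delta)\big)\quad\text{at }-\infty .$$

The logit, probit and complementary log-log links satisfy (H2) on $|\mathrm{Im}\,z|<1$. They also satisfy (H3). For the probit link, $f^{(j)}/f$ is a Hermite polynomial in $-z$, which gives $\delta=-z^{-2}$ and $h_j=j(j-1)/2$. For the other two, $f=e^z-ae^{2z}+\cdots$ is a power series in $e^z$, with $a=2$ and $a=1$ respectively. This gives $\delta=-ae^z$ and $h_j=2^j-1-j$.

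A covariate is called binary if it takes exactly two values. Let $r$ be the number of non-Gaussian covariates, and set

$$K_{\max}=\min\{\lfloor (d+1)/2\rfloor,\ r+1\},\qquad
K_0=\begin{cases}K_{\max}&\text{if no covariate is binary (Case A)},\\ K_{\max}-1&\text{otherwise (Case B).}\end{cases}$$

**Theorem 1 (Global identifiability).** *Assume (H1), (H2), (H3) and $K<K_0$. For almost every $\theta\in\Theta_K$, every $\theta'\in\Theta_K$ with $M(\theta')=M(\theta)$ equals $\theta$ up to label switching.*

Since $\theta'$ may have zero weights, $K$ is recovered as the smallest number of populations compatible with the moments.

**Theorem 2 (Threshold).** *Assume (H1), (H2) and (H3).*

*(a) If $K\le K_0$, the differential $DM(\theta)$ is injective for almost every $\theta$. Hence $M$ is one-to-one near $\theta$.*

*(b) If $K>K_{\max}$, almost every $\theta$ lies on a curve along which $M$ is constant. The same holds if all covariates are binary, $K\ge3$ and $K>K_0$.*

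Thus, in Case A, generic local identifiability holds exactly when $d\ge2K-1$ and $r\ge K-1$. Two populations are locally identified by three covariates, even if two of these are Gaussian. When all covariates are binary and $K\ge3$, the condition is $d\ge 2K+1$.

**Corollary.** *Assume (H1), (H2), (H3), with identically distributed covariates, $K\ge2$ and $d\ge2K+3$. The cross moments up to order two identify almost every $\theta$ if and only if the covariates are not Gaussian.*

Order one is never enough for $K\ge2$, since $d+1<q$. The exceptional set cannot be removed by assuming the $\beta_k$ linearly independent: if they all involve only the same $K$ covariates, Theorem 2(b) applies to those covariates. We leave open global identifiability at $K=K_0$, and the case $K=K_{\max}$ when only some covariates are binary.

## 3 The least squares moment estimator

### 3.1 Definition of the estimator

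Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be an i.i.d. sample. Let $\varphi(x)$ be the vector of monomials of degree at most two, without the squares of binary covariates. Fix a positive definite matrix $W$ and a compact set $\Theta\subset\Theta_K$ invariant under label switching. Define

$$R_n(\theta)=\frac1n\sum_{i=1}^n\big(Y^{(i)}-H_\theta(X^{(i)})\big)\varphi(X^{(i)}),\qquad
\widehat\theta_n\in\underset{\theta\in\Theta}{\operatorname{argmin}}\ R_n(\theta)^TWR_n(\theta).$$

This is a generalized moment estimator in the sense of Hansen [8]. The theoretical moments are averaged over the observed covariates, so their distribution need not be known. For $d=10$ it uses at most 66 moments, against 285 distinct moments in [3].

### 3.2 Asymptotic properties

For the true parameter $\theta^\star$, put

$$J=E\big[\varphi(X)\nabla_\theta H_{\theta^\star}(X)^T\big],\qquad \Gamma=E\big[H_{\theta^\star}(X)(1-H_{\theta^\star}(X))\varphi(X)\varphi(X)^T\big].$$

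**Theorem 3.** *Under the assumptions of Theorem 1, for almost every $\theta^\star$ in the interior of $\Theta$, the estimator $\widehat\theta_n$ is consistent up to label switching. After relabelling, $\sqrt n(\widehat\theta_n-\theta^\star)$ converges in distribution to*
$$\mathcal N\big(0,\ (J^TWJ)^{-1}J^TW\Gamma WJ(J^TWJ)^{-1}\big).$$

The criterion is not convex, and we give neither a computational guarantee nor a numerical study. For $K\ge2$ the matrix $J$ is rank deficient at the Gaussian distribution, so higher order moments remain useful for nearly Gaussian covariates.

## 4 Identifiability with dependent covariates

**Theorem 4.** *Assume (H2) and (H3). The conclusions of Theorems 1, 2(a) and 3 hold in each of the following situations.*

*(a) $X$ is an invertible affine image of a vector satisfying (H1) and $K<K_0$.*

*(b) $X$ takes values in a product of finite subsets of $\mathbb R$, each with at least two points, $d\ge 2K+3$, and the vector of cell probabilities lies outside a Lebesgue null set. If each subset has at least three points, $d\ge2K+1$ is enough.*

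*(c) $X$ has distribution $(1-t)P_0+tP_1$, where $P_0$ is $\mathcal N(0,I_d)$ or any compactly supported distribution, $P_1$ satisfies (H1) and $K<K_0$, and $t\in(0,1]$ lies outside a finite set.*

For binary covariates, (b) says that the three-way contingency tables of $(Y,X_i,X_j)$ generically determine a mixture of up to $(d-3)/2$ regressions.

## 5 Proofs

### 5.1 Preliminaries

We may assume that the covariates have mean $0$ and variance $1$. We identify $(b,\beta)$ with the affine function $\ell=b+\langle\beta,X\rangle$. Let $\mathcal E$ and $\mathcal P$ be the subspaces of $L^2$ formed by the polynomials of degree at most one and two. Write $\mathcal E(\mathcal V)$ for the affine functions of a set $\mathcal V$ of covariates, and $\Pi$ for the orthogonal projection on $\mathcal P$. We identify $M(\theta)$ with $\sum_k\omega_k m(\ell_k)$, where $m(\ell)=\Pi g(\ell)$.

A *moment function* is a polynomial in quantities $E[Q(X)g^{(j)}(\ell_k)]$, with $Q$ a polynomial. An *orthant* is the open set obtained by prescribing the strict sign of every slope, the intercepts being free.

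**Lemma 1.** *Moment functions are $C^\infty$, and analytic on each orthant. Their Taylor coefficients in the slopes at zero are analytic functions of the intercepts.*

*Proof.* By Cauchy's estimates all derivatives of $g$ are bounded on a smaller strip, and $X$ has moments of all orders. This gives the first and last assertions.

For analyticity, take $Q$ a monomial. After affine changes, each unbounded covariate has a standard Gaussian or gamma density $p_i$. Substitute $u_i=\beta_ix_i$ for these covariates. The expectation becomes the integral in $u$ of a product of two factors. The first is $\prod_i(u_i/\beta_i)^{a_i}p_i(u_i/\beta_i)/|\beta_i|$, which is analytic on each orthant with values in $L^1(du)$. The second is an expectation over the bounded covariates, which by (H2) is analytic with values in $L^\infty(du)$. ∎

Call a moment function *non-flat* if its Taylor series in the slopes is not zero. Power series with analytic coefficients form an integral domain, so a product of non-flat functions is non-flat. A smooth function vanishing on an orthant has zero Taylor series. Hence:

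> **(F)** Finitely many non-flat functions are simultaneously nonzero at some point of every orthant.

Write $u\asymp v$ if $u/v$ has a finite nonzero limit at $-\infty$. If $0\le i<j\le k<l$ and $i+l=j+k$, strict convexity gives $h_i+h_l>h_j+h_k$. So (H3) yields

$$f^{(i)}f^{(l)}-f^{(j)}f^{(k)}\asymp f^2\psi^{i+l}\delta .\tag{2}$$

In particular, the left side is not identically zero.

A *pair* is a set $\{x,y\}$ of two covariates with $x$ non-Gaussian. The Gaussian distribution is determined by its moments, so $x$ has a nonzero cumulant $\kappa_{j+1}(x)$ for some $j\ge2$.

**Lemma 2.** *The span of a pair has an orthonormal basis $(s,\tilde s)$ such that, for some $\nu\ge2$, $E[s\tilde s^{\,j}]=0$ for $0\le j<\nu$ and $E[s\tilde s^{\,\nu}]\ne0$.*

*Proof.* Take $s=x\cos\phi+y\sin\phi$ and $\tilde s=-x\sin\phi+y\cos\phi$. The joint cumulant of $s$ and $j$ copies of $\tilde s$ is
$$\cos\phi\,(-\sin\phi)^j\kappa_{j+1}(x)+\sin\phi\,\cos^j\!\phi\ \kappa_{j+1}(y).$$
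It is nonzero for some $j\ge2$ and some $\phi$. For this $\phi$, the moments $E[s\tilde s^{\,j}]$ cannot all vanish, and they do vanish for $j=0,1$. ∎

### 5.2 Two lemmas on a single population

The first lemma shows that one additional pair makes room for one additional population.

Let $\mathcal V$ consist of a covariate $w$, some disjoint pairs with bases $(s_i,\tilde s_i)$ from Lemma 2, and possibly further single covariates. Let $\{x,y\}$ be a pair disjoint from $\mathcal V$. In Case A, let $x^{[2]}$ be the quadratic polynomial in $x$ orthogonal to $1$ and $x$ with $E[x^{[2]}x^2]=2$, and define $y^{[2]}$ likewise. Put

$$\mathcal N=x\,\mathcal E(\mathcal V)\oplus y\,\mathcal E(\mathcal V)\oplus\operatorname{span}(xy,\ x^{[2]},\ y^{[2]})\subset\mathcal P,$$

omitting $x^{[2]},y^{[2]}$ in Case B. This sum is orthogonal.

Given $\ell\in\mathcal E(\mathcal V\cup\{x,y\})$ and a family $(L_j)$ in $\mathcal E(\mathcal V)$, define the linear map

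$$\Lambda(c,a,\lambda,\lambda')=\Pi_{\mathcal N}\Big[c\,g(\ell)+f(\ell)\,a+x\sum_j\lambda_jL_j+y\sum_j\lambda'_jL_j\Big].\tag{3}$$

Here $a\in\mathcal E(\mathcal V\cup\{x,y\})$, the other arguments are real, and $\Pi_{\mathcal N}$ is the orthogonal projection on $\mathcal N$. A *maximal minor* is a minor using all the columns.

**Lemma 3.** *Let $(L_j)$ consist of the $\tilde s_i$ and, in Case A only, of $1-\alpha w$ for a suitable real $\alpha$. Then some maximal minor of $\Lambda$ is a non-flat function of $\ell$.*

*Proof.* The vectors $xL_j,yL_j$ are linearly independent. It is therefore enough to find test functions $Q_i\in\mathcal N$, orthogonal to them, such that the square system
$$(c,a)\mapsto\big(E[Q_i\,(c\,g(\ell)+f(\ell)a)]\big)_i$$
has a non-flat determinant. This determinant is the Jacobian, at $\omega=1$, of $(\omega,\ell)\mapsto(\omega E[Q_i\,g(\ell)])_i$. We treat $\mathcal V=\{w\}$ first and then add the other covariates.

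**Step 1: $\mathcal V=\{w\}$.** Write $\ell=b+tx+t_yy+t_ww$, and
$$G_j=E[g^{(j)}(b+tx)],\qquad T=E[x\,g(b+tx)],\qquad T'=\partial_bT .$$
In Case A, also put $S=E[x^{[2]}g(b+tx)]$. We compute with Taylor series and their quotients, treating $\alpha$ as an indeterminate.

In Case A, use the test functions $x(\alpha+w),\ y(\alpha+w),\ xy,\ x^{[2]},\ y^{[2]}$. The parts of lowest total degree in $(t_y,t_w,\alpha)$ of the five series $\omega E[Q_i\,g(\ell)]$ are
$$e=\omega\big(\alpha T+t_wT',\ \ t_y(\alpha G_1+t_wG_2),\ \ t_yT',\ \ S,\ \ t_y^2G_2\big).$$
In Case B, use $x,\ y,\ xy,\ xw,\ yw$, which give
$$e=\omega\big(T,\ \ t_yG_1,\ \ t_yT',\ \ t_wT',\ \ t_yt_wG_2\big).$$
If the Jacobian of $e$ is nonzero, it is the lowest degree part of the required Jacobian. The latter is polynomial in $\alpha$, so it is then non-flat for some real $\alpha$.

Put $\Delta=TG_2-G_1T'$ and define
$$\text{Case A:}\quad R_1=\frac{e_4e_5}{e_3^2}-1=\frac{SG_2-T'^2}{T'^2},\qquad R_2=\frac{e_1e_5-e_2e_3}{\alpha e_3^2}=\frac{\Delta}{T'^2},$$
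$$\text{Case B:}\quad R_1=\frac{e_3}{e_2}=\frac{T'}{G_1},\qquad R_2=\frac{e_1e_5}{e_2e_4}-1=\frac{\Delta}{G_1T'} .$$
These depend only on $(t,b)$. The Jacobian of $(e_1,e_3,e_4)$ in $(\omega,t_y,t_w)$ is $\pm\omega^2ST'^2$ in Case A and $\omega^2TT'^2$ in Case B. It is nonzero, because $T=tf+\cdots$ and $S=t^2f'+\cdots$. By the chain rule, it remains to prove that $\partial(R_1,R_2)/\partial(t,b)\ne0$.

Consider the formal series $\tau(z)=E[xe^{zx}]/E[e^{zx}]$. It is the derivative of the cumulant series of $x$, so
$$\tau=z+\tilde\tau,\qquad \tilde\tau=\kappa z^\nu+O(z^{\nu+1}),\qquad \kappa\ne0,\quad\nu\ge2 .$$
Taylor's formula gives $T=\tau(t\partial_b)G_0$. Therefore
$$\Delta=\kappa t^\nu\big(f'f^{(\nu-1)}-ff^{(\nu)}\big)+O(t^{\nu+1}).$$
Write $R_i=t^{p_i}I_i(b)+O(t^{p_i+1})$ for the leading terms. By (2), $I_2\asymp\psi^{p_2}\delta$, with $p_2=\nu-2$ in Case A and $p_2=\nu-1$ in Case B. In Case B we have $p_1=1$ and $I_1=\psi$.

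In Case A, write $E[x^{[2]}e^{zx}]/E[e^{zx}]=\tau^2+\chi$, where $\chi=O(z^3)$. Then $S=(\tau^2+\chi)(t\partial_b)G_0$. The terms of $G_2\,\tau^2(t\partial_b)G_0-T'^2$ of degree at most one in $\tilde\tau$ cancel, which leaves
$$SG_2-T'^2=G_2\,\chi(t\partial_b)G_0+\kappa^2t^{2\nu}\big(f'f^{(2\nu-1)}-(f^{(\nu)})^2\big)+O(t^{2\nu+1}).$$
By (H3) and (2) there are two possibilities.

- If $\chi$ has order $\nu'\le2\nu$, then $p_1=\nu'-2\ge1$ and $I_1\asymp\psi^{p_1}$.
- Otherwise $p_1=2\nu-2>p_2$ and $I_1\asymp\psi^{p_1}\delta$.

In every case, $I_2^{p_1}/I_1^{p_2}\asymp\delta^{p}$ for some integer $p\ge1$. This ratio is nonzero and tends to zero at $-\infty$, so it is not constant. Hence $p_1I_1I_2'-p_2I_1'I_2\not\equiv0$. This is the coefficient of $t^{p_1+p_2-1}$ in $\partial(R_1,R_2)/\partial(t,b)$, and Step 1 is complete.

**Step 2: adding a pair.** Suppose the determinant $D(\ell)$ is non-flat for the covariates treated so far. Add a pair with $(s,\tilde s,\nu)$ as in Lemma 2, and add the test functions $xs$ and $ys$. Put $Z=(x,y)^T$ and evaluate the enlarged matrix at $\ell+\varepsilon\tilde s$.

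By independence, the two new rows are $O(\varepsilon^\nu)$ in all the old columns. In the columns $a=s$ and $a=\tilde s$ they are
$$E[Zf(\ell)]+O(\varepsilon)\qquad\text{and}\qquad \frac{E[s\tilde s^{\,\nu}]}{(\nu-1)!}\,\varepsilon^{\nu-1}E[Zf^{(\nu-1)}(\ell)]+O(\varepsilon^\nu).$$
Expand the determinant along these two rows. Its coefficient of $\varepsilon^{\nu-1}$ is a nonzero multiple of
$$D(\ell)\,\det\big(E[Zf(\ell)],\ E[Zf^{(\nu-1)}(\ell)]\big).$$
To see that the second factor is non-flat, apply Lemma 2 to $\{x,y\}$, obtaining $(s_*,\tilde s_*,\mu)$. Replace $Z$ by $(s_*,\tilde s_*)^T$ and take $\ell=b+t\tilde s_*$. The coefficient of $t^{\mu+1}$ is a nonzero multiple of $f^{(\mu)}f^{(\nu)}-f'f^{(\mu+\nu-1)}$, which is not identically zero by (2).

**Step 3: adding a single covariate $u$.** Add the test function $yu$, and give $u$ slope zero. The new row vanishes except in the column $a=u$, where it equals the non-flat function $E[yf(\ell)]$. ∎

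**Lemma 4.** *Let $\mathcal V$ contain $d_1\ge2$ covariates. Outside the zero set of a non-flat function of $\ell\in\mathcal E(\mathcal V)$, the following hold.*

*(i) The bilinear form $E[f'(\ell)vv']$ is non-degenerate on $\mathcal E(\mathcal V)$.*

*(ii) There is $Q\in\mathcal P$ such that $E[Qf(\ell)a]=0$ for all $a\in\mathcal E(\mathcal V)$, and the form $E[Qf'(\ell)vv']$ is non-degenerate on $\mathcal E(\mathcal V)$.*

*Proof.* The determinant in (i) equals $f'(b)^{d_1+1}$ at $\beta=0$.

For (ii), let $Q_0=\sum_{i<j}X_iX_j=\frac12X^TBX$, the sum being over $\mathcal V$. The matrix $B$ is invertible. Let $Q$ be $Q_0$ minus its projection on $\mathcal E(\mathcal V)$ for the inner product $E[f(\ell)\,\cdot\,\cdot\,]$. Solving the normal equations, this projection has slope vector and intercept
$$\psi B\beta+O(\|\beta\|^2)\qquad\text{and}\qquad (f''/f-2\psi^2)Q_0(\beta)+O(\|\beta\|^3),$$
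all functions being evaluated at $b$. The matrix of the form in the basis $(1,X)$ is therefore
$$\begin{pmatrix}f\psi''Q_0(\beta)+O(\|\beta\|^3)&f\psi'(B\beta)^T+O(\|\beta\|^2)\\ f\psi'B\beta+O(\|\beta\|^2)&f\psi B+O(\|\beta\|)\end{pmatrix}.$$
Its determinant is
$$f^{d_1+1}\psi^{d_1-1}(\psi\psi''-2\psi'^2)\,\det B\ Q_0(\beta)+O(\|\beta\|^3).$$
If $\psi\psi''-2\psi'^2\equiv0$, then $1/\psi$ is affine on an interval, so by analyticity $\psi$ never vanishes. This is impossible, because a positive integrable function on $\mathbb R$ is not monotone. Multiplying the determinant by a power of the positive Gram determinant thus gives a non-flat moment function. ∎

### 5.3 The rank conditions

For $\boldsymbol\ell=(\ell_1,\dots,\ell_K)$, let $\mathcal T(\boldsymbol\ell)$ be the space of the vectors
$$\Pi\sum_{k=1}^K\big(c_kg(\ell_k)+f(\ell_k)a_k\big),\qquad \sum_kc_k=0,\quad a_k\in\mathcal E.\tag{4}$$
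For any positive weights, this is the range of $DM(\theta)$. Consider two properties.

- **(P1)** The vector (4) vanishes only when all $c_k$ and $a_k$ are zero.
- **(P2)** For each $k$ and $v\in\mathcal E$: if $\Pi(f'(\ell_k)vv')\in\mathcal T(\boldsymbol\ell)$ for all $v'\in\mathcal E$, then $v=0$.

**Proposition 1.** *If $K\le K_0$, then (P1) holds for almost every $\boldsymbol\ell$. If $K<K_0$, so does (P2).*

*Proof.* By symmetry it suffices to treat (P2) for $k=1$. Property (P1) says that a matrix of moment functions has full column rank. So does the conjunction of (P1) and (P2) for $k=1$: the unknowns are then $v$ and one set of coefficients in (4) for each $v'$ in a basis of $\mathcal E$. By Lemma 1, it is enough to find one point with full rank in the closure of each orthant. Fix an orthant.

**Step 1: ordering the covariates.** Choose a covariate $w$ and disjoint pairs $\{x_k,y_k\}$, not containing $w$, for $k=2,\dots,K$. In Case B choose a further pair, indexed by $1$. When proving (P2), choose one more, indexed by $0$. At most $K_{\max}-1$ pairs are needed, so this is possible.

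For $1\le k\le K$, let $\mathcal V_k$ be the set of all covariates except those in pairs of index greater than $k$. Put $\mathcal E_k=\mathcal E(\mathcal V_k)$. We look for a point with $\ell_k\in\mathcal E_k$ for every $k$.

For $k\ge1$, let $L_k\in\mathcal E_k$ be the orthogonal projection of $f(\ell_k)$ on $\mathcal E$. When proving (P2), also put $L_0=\tilde s_0$. For $k\ge2$, let $\mathcal N_k$ and $\Lambda_k$ be defined as in (3) from $\mathcal V_{k-1}$, $\{x_k,y_k\}$, $\ell_k$ and $(L_j)_{j<k}$.

**Step 2: choosing the point.** We claim that $\Lambda_k$ has a non-flat maximal minor. First regard $L_j\in\mathcal E_j$, $1\le j<k$, as free variables. A maximal minor is a polynomial in them, homogeneous of degree two in each. Lemma 3 gives admissible values at which some minor is non-flat in $\ell_k$: they are $L_j=\tilde s_j$, except that $L_1=1-\alpha w$ in Case A.

So some Taylor coefficient in $\beta_k$ of this minor, at some $b_k$, is a nonzero polynomial in $L_1,\dots,L_{k-1}$. By homogeneity it restricts to a nonzero polynomial in the vectors $\xi_j$ when $L_j=1+\langle\xi_j,X\rangle$. The actual projections are
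$$L_j=E[f(\ell_j)]\,\big(1+\langle\xi_j,X\rangle\big),\qquad \xi_j=\psi(b_j)\beta_j+O(\|\beta_j\|^2).$$
Since $\psi\not\equiv0$, the lowest degree part of the polynomial survives this substitution. This proves the claim.

By (F), we can choose $\ell_k\in\mathcal E_k$, with the prescribed signs on their free slopes, so that all the $\Lambda_k$ are injective. When proving (P2), we also require the conclusions of Lemma 4 for $\ell_1$ and $\mathcal V_1$. By Lemma 4(i) there is then $v_0\in\mathcal E_1$ such that $f'(\ell_1)v_0$ has projection $L_0$ on $\mathcal E$.

**Step 3: removing the populations one at a time.** Suppose that $\sum_kc_k=0$ and
$$f'(\ell_1)vv'+\sum_{k=1}^K\big(c_kg(\ell_k)+f(\ell_k)a_k\big)\perp\mathcal P,\tag{5}$$
where either $v'=v_0$ or both $v,v'\in\mathcal E_1$. We show by downward induction on $k$ that $c_j=0$ and $a_j=0$ for $j>k$, and that $v,a_1,\dots,a_k\in\mathcal E_k$. This is trivial for $k=K$.

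Assume it for some $k\ge2$. For $1\le j<k$, let $\lambda_j,\lambda_j'$ be the coefficients of $x_k,y_k$ in $a_j$. Let $\lambda_0,\lambda_0'$ be their coefficients in $v$, which vanish if $v\in\mathcal E_1$.

Every function of $\mathcal V_{k-1}$ is orthogonal to $\mathcal N_k$. The projections of $x_kf(\ell_j)$ and $x_kf'(\ell_1)v_0$ on $\mathcal N_k$ are $x_kL_j$ and $x_kL_0$, and likewise for $y_k$. Projecting (5) on $\mathcal N_k$ therefore gives $\Lambda_k(c_k,a_k,\lambda,\lambda')=0$. All these arguments vanish by injectivity, which is the assertion for $k-1$.

At the end $c_1=0$, because the $c_k$ sum to zero. We are left with
$$f'(\ell_1)vv'+f(\ell_1)a_1\perp\mathcal P,\qquad v,a_1\in\mathcal E_1.\tag{6}$$

For (P1), take $v=v'=0$ and test (6) against $a_1$. This gives $E[f(\ell_1)a_1^2]=0$, so $a_1=0$.

For (P2), the choice $v'=v_0$ first shows that $v\in\mathcal E_1$. Then (6) holds for every $v'\in\mathcal E_1$, with $a_1$ depending on $v'$. Testing against the polynomial $Q$ of Lemma 4(ii) gives $E[Qf'(\ell_1)vv']=0$ for all $v'\in\mathcal E_1$. Hence $v=0$. ∎

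### 5.4 Proof of Theorem 1

Let $\mathcal G$ be the set of parameters with positive weights and nonzero slopes that satisfy (P1) and (P2). It is open, its complement in $\Theta_K$ is null, and $M$ is an analytic immersion on it.

**Step 1: competitors outside $\mathcal G$.** The map $M$ is locally Lipschitz, so $M(\Theta_K\setminus\mathcal G)$ has zero $q$-dimensional Hausdorff measure. On $\mathcal G$ it is locally bi-Lipschitz. Hence only a null set of $\theta\in\mathcal G$ share their moments with a parameter outside $\mathcal G$.

**Step 2: competitors in $\mathcal G$.** Let $\theta_0,\theta_0'\in\mathcal G$ have the same moments without being relabellings of each other. By the immersion theorem, there are a small neighbourhood $O'\subset\mathcal G$ of $\theta_0'$ and analytic coordinates near $M(\theta_0')$ in which $M(\theta')=(\theta',0)$ for $\theta'\in O'$.

In these coordinates write $M(\theta)=(\phi(\theta),F(\theta))$ on a small box $O\subset\mathcal G$ around $\theta_0$, with $\phi(O)\subset O'$. We take $O$ and $O'$ so small that no point of one is a relabelling of a point of the other.

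A point $\theta\in O$ has a competitor in $O'$ exactly when $F(\theta)=0$. Since $F$ is analytic, this happens either on a null set or on all of $O$. Countably many products $O\times O'$ cover all such couples $(\theta_0,\theta_0')$. It therefore remains to exclude the identity $M=M\circ\phi$ on $O$.

**Step 3: varying the weights.** Assume this identity, and write $\phi(\omega,\boldsymbol\ell)=(\omega',\boldsymbol\ell')$. Differentiation gives $\mathcal T(\boldsymbol\ell)\subset\mathcal T(\boldsymbol\ell')$. Both spaces have dimension $q$, so they are equal.

Fix $\boldsymbol\ell$ and move $\omega$ along a line. For every $j$ and $v'\in\mathcal E$, the vector $\Pi(f(\ell_j')v')$ stays in the fixed space $\mathcal T(\boldsymbol\ell)$. So does its derivative along the line, that is,
$$\Pi\big(f'(\ell'_j)\,\dot\ell'_j\,v'\big)\in\mathcal T(\boldsymbol\ell)=\mathcal T(\boldsymbol\ell').$$
By (P2) at $\boldsymbol\ell'$, we get $\dot\ell'_j=0$. Thus $\boldsymbol\ell'$ depends only on $\boldsymbol\ell$.

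As $\omega$ varies, $M(\theta)$ fills an open subset of the affine hull of the $m(\ell_k)$, and it stays in the affine hull of the $m(\ell_j')$. Both hulls have dimension $K-1$ by (P1), so they coincide. Therefore
$$m(\ell_j')=\sum_k\pi_{jk}(\boldsymbol\ell)\,m(\ell_k),\qquad \sum_k\pi_{jk}=1,\tag{7}$$
with smooth coefficients $\pi_{jk}$.

**Step 4: varying the regressions.** As a function of $\boldsymbol\ell$, the left side of (7) has a differential of rank at most $d+1$. By (P1), the differential of the right side vanishes in a direction $(a_1,\dots,a_K)$ only if $\pi_{jk}a_k=0$ for all $k$. Its rank is thus at least $(d+1)\,\#\{k:\pi_{jk}\ne0\}$.

So exactly one $\pi_{jk}$ is nonzero, and $m(\ell_j')=m(\ell_k)$ for that $k$. Testing against $\ell_j'-\ell_k$ gives
$$E\big[(g(\ell_j')-g(\ell_k))(\ell_j'-\ell_k)\big]=0 .$$
Since $g$ is strictly increasing, $\ell_j'=\ell_k$. The $\ell_j'$ are distinct by (P1), so they are a permutation of the $\ell_k$. The weights then agree, by affine independence of the $m(\ell_k)$. This contradicts the choice of $O$ and $O'$. ∎

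### 5.5 Proof of Theorem 2

Part (a) is (P1) in Proposition 1. For (b), we show that (P1) fails everywhere.

If $d\le2K-2$, then
$$q\ge\tfrac12(d+2)^2-1>\tfrac12(d+1)(d+2)\ge\dim\mathcal P,$$
so (P1) is impossible.

If $d\ge2K-1$ and $r\le K-2$, there are more than $K$ Gaussian covariates. Given $\boldsymbol\ell$, rotate them so that all the $\ell_k$ involve only $K$ of them. The model then involves $r+K\le2K-2$ covariates. By the previous count, some non-trivial choice of coefficients in (4) gives a function of these covariates that is orthogonal to their quadratic polynomials. By independence, it is orthogonal to all of $\mathcal P$.

If all covariates are binary, $K>K_0$ means $d\le2K$. The difference
$$q-\dim\mathcal P=K(d+2)-2-d(d+1)/2$$
is concave in $d$. It equals $3K-3$ at $d=1$ and $K-2$ at $d=2K$, so it is positive throughout when $K\ge3$.

Thus $DM$ always has rank less than $q$. By analyticity on orthants, its rank is locally constant on an open set of full measure. The constant rank theorem provides the curves. ∎

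### 5.6 Proof of Theorem 3

The summands of $R_n$ and their first derivatives are continuous in $\theta$ and bounded by a polynomial in $\|X\|$. Their averages therefore converge uniformly on $\Theta$. By Theorem 1, the limiting criterion vanishes only at the relabellings of $\theta^\star$, which gives consistency.

After relabelling, with probability tending to one, $DR_n(\widehat\theta_n)^TWR_n(\widehat\theta_n)=0$. Moreover $DR_n(\widehat\theta_n)=-J+o_P(1)$ and
$$R_n(\widehat\theta_n)=R_n(\theta^\star)-(J+o_P(1))(\widehat\theta_n-\theta^\star).$$
By Theorem 2(a), $J^TWJ$ is invertible. Since $\sqrt nR_n(\theta^\star)$ converges to $\mathcal N(0,\Gamma)$, the result follows from Slutsky's lemma. ∎

### 5.7 Proof of Theorem 4

Part (a) holds because an invertible affine change of covariates preserves $\mathcal E$ and $\mathcal P$, and acts linearly and invertibly on the $(b_k,\beta_k)$.

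For (b) and (c), Lemma 1 remains true, since it holds for compactly supported distributions and expectations are linear in the distribution. The covariance of $X$ is invertible, for almost every distribution in (b) and for $t>0$ in (c). Apart from these two facts and finite moments, Sections 5.4 and 5.6 use only that (P1) and (P2) hold almost everywhere.

Write the matrices expressing (P1) and (P2) by testing against monomials, so that their entries are linear in the distribution of $X$. As reference distribution take the uniform one in (b) and $P_1$ in (c). In each of the finitely many orthants, Proposition 1 provides a point and a maximal minor that is nonzero for the reference distribution.

At that point the minor is a nonzero polynomial in the cell probabilities, or in $t$. Outside the zeros of these finitely many polynomials, analyticity gives (P1) and (P2) almost everywhere. These zeros form a null set in (b) and a finite set in (c). ∎
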